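# How Many Data Points Does a Nuisance Parameter Cost? Sharp Bounds for Semilinear Models With Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

In the semilinear in-slide model for microarray normalization, Fan, Peng, and Huang found that least squares pays one data point per unknown gene effect, and that this is optimal for normal errors. We determine how high the unavoidable price can be. Let the errors be iid with a log-concave density, score $\rho$, and finite Fisher information $J$, and let the nuisance parameters enter through any fixed design matrix. Measured by Fisher information, the price per parameter lies between $1$ and $\mathrm E\rho'^2/J^2$ at every sample size. Both limits are sharp for each such density. For symmetric errors the upper limit is one plus the square of Efron's statistical curvature. Among designs of the same size, the replicated layout is the most expensive up to a factor of six, and for double-exponential errors its price grows like the square root of the number of replications. An example shows that the curvature bound fails without log-concavity. Finally, the price determines the exact minimax constants for the parametric component and, over a Sobolev ellipsoid, for the nonparametric component. This last result assumes a known error law, bounded iid covariates with a known law and uniform intensities, an intercept among the nuisance parameters, and residual degrees of freedom proportional to the sample size.

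KEY WORDS: Brascamp–Lieb inequality; Fisher information; Neyman–Scott problem; Partial consistency; Pinsker constant; Statistical curvature.

## 1. INTRODUCTION

When a gene is printed several times on a microarray, the differences among its spots carry information about experimental biases. The gene's own effect is unknown and has to be eliminated, which uses up part of the data. Anyone deciding how many replicates to print needs to know how large that part is.

Fan, Peng, and Huang (2005) studied this question in the semilinear in-slide model (SLIM),

$$Y_{gi}=\alpha_g+Z_{gi}^T\beta+m(X_{gi})+\varepsilon_{gi},\qquad g=1,\dots,G,\quad i=1,\dots,I. \tag{1}$$

Here $\beta$ holds the print-tip effects, $m$ is the intensity effect, and the gene effects $\alpha_g$ are incidental parameters in the sense of Neyman and Scott (1948). Model (1) is the case $n=GI$, $\mathbf B=\mathbf I_G\otimes\mathbf 1_I$ of

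$$\mathbf Y=\mathbf B\alpha+\mathbf Z\beta+\mathbf M+\boldsymbol\varepsilon,\qquad \mathbf M=(m(X_1),\dots,m(X_n))^T. \tag{2}$$

They proved that the gene effects inflate the variance of the profile least squares estimator of $\beta$ by $I/(I-1)$, which amounts to one data point per gene. They supported the optimality of this price by a calculation with normal errors. They also raised the question of what happens for a general matrix $\mathbf B$.

Much is known about lower bounds on the price. The inequality of Stam (1959), in the matrix form of Zamir (1998), implies that it is at least one. Curvature governs the information lost by a maximum likelihood estimator in a fixed parametric model (Efron 1975), and curvature terms enter the lower bounds of Kumon and Amari (1984) for a class of estimators in Neyman–Scott problems.

For Gaussian random designs, El Karoui, Bean, Bickel, Lim, and Yu (2013) and Donoho and Montanari (2016) found that proportionally many parameters affect an M-estimator like additional normal noise. Bean, Bickel, El Karoui, and Yu (2013) optimized the loss function in that setting. Beyond Gaussian designs, asymptotic normality was established for least squares by Cattaneo, Jansson, and Newey (2018), and for M-estimators, under conditions on the design, by Lei, Bickel, and El Karoui (2018). We know of no earlier result that identifies the highest price over all designs.

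We find that price for iid log-concave errors with finite Fisher information. The answer is a sharp reverse of the trace form of Zamir's inequality. It is valid in finite samples and requires no structure in $\mathbf B$.

Section 2 defines the price, gives its range, and shows the role of log-concavity. Section 3 connects the price with minimax risks, Section 4 works out examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. THE PRICE AND ITS RANGE

### 2.1 Definition of the Price

Let $\mathbf B$ be a nonrandom $n\times G$ matrix of rank $G$, with $1\le G<n$. Write $\boldsymbol\Pi$ for the orthogonal projection onto its column space, $\mathbf P=\mathbf I_n-\boldsymbol\Pi$, and $h_i=\Pi_{ii}$ for the leverages. In SLIM, $h_i=1/I$.

Throughout, the errors are iid with an absolutely continuous density $f$, score $\rho=-f'/f$, and $J=\mathrm E\rho(\varepsilon)^2<\infty$. Because $\alpha$ is unrestricted, inference rests on the marginal likelihood of $\mathbf{PY}$ (Kalbfleisch and Sprott 1970). The location score of $\mathbf P\boldsymbol\varepsilon$ and the trace of its Fisher information are

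$$\psi=\big(\mathrm E\{\rho(\varepsilon_i)\mid\mathbf P\boldsymbol\varepsilon\}\big)_{i\le n},\qquad \mathcal I=\mathrm E|\psi|^2 .$$

The trace is the relevant summary because a shift by $s$ times a vector of centered iid covariates with unit variance, independent of the errors, has Fisher information $\mathcal I$ for $s$. With $\alpha$ known, that information would be $nJ$. We therefore define the *price* per nuisance parameter by

$$p(\mathbf B,f)=\frac{nJ-\mathcal I}{GJ}=\frac1{GJ}\sum_{i=1}^n\mathrm E\operatorname{var}\{\rho(\varepsilon_i)\mid\mathbf P\boldsymbol\varepsilon\}. \tag{3}$$

The effective sample size is $n_{\rm eff}=\mathcal I/J=n-Gp(\mathbf B,f)$.

### 2.2 Sharp Bounds

Put $K(f)=\mathrm E\rho'(\varepsilon)^2$ if $\rho$ is locally absolutely continuous on $\{f>0\}$, and $K(f)=\infty$ otherwise. Let

$$c(f)=K(f)/J^2 .$$

For smooth symmetric $f$, we have $c(f)=1+\gamma^2$, where $\gamma$ is Efron's curvature of the location family.

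**Theorem 1.** Let $f$ be log-concave with $J<\infty$.

(a) For all $n$, $G$, and $\mathbf B$,
$$1\le p(\mathbf B,f)\le c(f).$$

(b) The price equals 1 if and only if $f$ is normal or every $h_i$ is 0 or 1.

(c) Along any sequence of designs with $G^{-1}\sum_i h_i^2\to0$, the price tends to $c(f)$, whether $c(f)$ is finite or not. This includes SLIM with $I\to\infty$.

The lower bound and its equality case are classical in substance. The main assertion is that

$$\sup_{n,G,\mathbf B}\,p(\mathbf B,f)=c(f).$$

Thus the price that emerges as an asymptotic limit under small leverages is an exact ceiling for every design, even when the nuisance parameters are almost as numerous as the observations. By part (b), the normal is the only log-concave law for which a gene effect in SLIM costs exactly one data point.

### 2.3 The Most Expensive Design of a Given Size

The ceiling is infinite when the score has a jump. The next result covers that case and takes the ratio $\kappa=G/n$ into account. Let $J_t$ be the Fisher information of $f$ convolved with $\mathrm N(0,t)$, and put $\omega(t)=J-J_t$.

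**Theorem 2.** Let $f$ be log-concave with $J<\infty$. For all $n$, $G$, and $\mathbf B$,

$$\frac1{2GJ}\sum_{i=1}^n\omega(h_i/J)\ \le\ p(\mathbf B,f)\ \le\ 3\,\frac{\omega(\kappa/J)}{\kappa J}.$$

In particular, if all leverages are equal, as in SLIM, then the price is at least $\omega(\kappa/J)/(2\kappa J)$, and no design with the same $n$ and $G$ is more than six times as expensive.

The additional normal noise found for Gaussian designs therefore describes the information loss of every equal-leverage design, up to absolute constants. This holds even for $I=2$, where no central limit effect operates within a gene.

### 2.4 The Role of Log-Concavity

**Theorem 3.** For every $I\ge2$ and $\delta>0$, there is a finite mixture $f$ of unit-variance normal densities such that $c(f)\le1+\delta$, while the SLIM design has $p(\mathbf B,f)\ge I-\delta$.

A gene supplies only $I$ data points. Without log-concavity, its effect can consume nearly all of them, although the curvature is nearly zero.

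## 3. MINIMAX RISKS

We now show that (3) is the price actually paid in estimation. Conditions 1–4 of the Appendix require the following: known log-concave errors; bounded iid covariates with a known law and uniform $X$; an intercept in $\mathbf B$; and $\limsup G/n<1$. The function $m$ ranges over a second-order Sobolev ellipsoid of size $R$. Write $\Sigma=\mathrm E\operatorname{var}(Z\mid X)$.

**Theorem 4.** Under Conditions 1–4, for every fixed vector $a\ne0$,

$$\inf_{\hat\beta}\sup_{\alpha,\beta,m}\mathrm E\{a^T(\hat\beta-\beta)\}^2=\{1+o(1)\}\,\frac{a^T\Sigma^{-1}a}{n_{\rm eff}J}$$

and

$$\inf_{\hat m}\sup_{\alpha,\beta,m}\mathrm E\int_0^1(\hat m-m)^2=\{1+o(1)\}\,(5R)^{1/5}\Big(\frac{2}{3\,n_{\rm eff}J}\Big)^{4/5}.$$

The lower bounds hold without log-concavity, provided that $J<\infty$ and $n_{\rm eff}\to\infty$.

These are the usual information bound and the constant of Pinsker (1980), evaluated at $n_{\rm eff}$ observations. The two components pay the same price, and the Kronecker structure of SLIM is needed for neither. The last sentence of the theorem shows that the loss in Theorem 3 affects all estimators.

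For SLIM with normal errors, the gene effects multiply the minimax risk for $m$ by $\{I/(I-1)\}^{4/5}$, which is 1.74 when $I=2$. For comparison, the bound in Theorem 3 of Fan et al. (2005), which concerns a particular local linear estimator, carries the factor $I/(\sqrt I-1)^2$, or 11.66 when $I=2$.

## 4. EXAMPLES

*Example 1 (logistic errors).* If $F$ is the logistic distribution function, then $\rho=2F-1$ and $\rho'=2F(1-F)$. Hence $J=1/3$, $K(f)=2/15$, and $c(f)=6/5$. Whatever the design, a nuisance parameter costs at most 1.2 data points.

*Example 2 (log-gamma errors).* Let $\exp(\varepsilon)$ be gamma with shape $\nu$. Then $\rho(x)=\exp(x)-\nu$, $J=\nu$, and $c(f)=1+1/\nu$. Within a gene, the residuals are equivalent to the ratios $w_i=\exp(\varepsilon_i)/T$, where $T=\sum_j\exp(\varepsilon_j)$. The ratios are Dirichlet and independent of $T$, so the information lost is $\operatorname{var}(T)\sum_i\mathrm Ew_i^2$. This gives, for SLIM,

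$$p=\frac{I(\nu+1)}{I\nu+1},\qquad \frac n{n_{\rm eff}}=\frac I{I-1}\Big(1+\frac1{I\nu}\Big).$$

The price increases to $c(f)$ as $I\to\infty$. For fixed $I$, the variance inflation is unbounded as $\nu\to0$.

*Example 3 (double-exponential errors).* Here $\rho(x)=\operatorname{sign}x$ and $J=1$. Let $e=\varepsilon+\sqrt t\,\xi$, with $\xi$ standard normal and $t\le1$. By Lemma A.2, $\omega(t)=\mathrm E\operatorname{var}(\operatorname{sign}\varepsilon\mid e)$. This is at most $4\Pr(|\varepsilon|\le\sqrt t|\xi|)\le4\sqrt t$. The event $|e|\le\sqrt t$ has probability of order $\sqrt t$, and on it both signs of $\varepsilon$ have conditional probability bounded away from 0. Hence $\omega(t)\asymp\sqrt t$. By Theorem 2, the price is $O(\sqrt{n/G})$ for every design and is of exact order $\sqrt I$ in SLIM.

For $I=2$, the difference of two errors has density $(1+|x|)\exp(-|x|)/4$, so

$$n_{\rm eff}/G=\int_0^\infty\frac{x^2\exp(-x)}{1+x}\,dx\approx0.596 .$$

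In units of $\Sigma^{-1}/n$, least squares has asymptotic variance 4 and the optimum is 3.35. With known gene effects the corresponding values are 2 and 1. The possible improvement over least squares falls from 50% to 16%.

## 5. DISCUSSION

For log-concave errors with finite Fisher information, one data point per nuisance parameter is the lowest possible price and $c(f)$ is the highest. Replicated layouts approach the highest price as the number of replications grows.

We do not claim that the constants in Theorem 2 are optimal. The estimator used for Theorem 4 serves only to show that the information bound is attained. It uses the error and covariate laws and requires an integral over the nuisance space, which in SLIM factors into one-dimensional integrals. The minimax statements concern unrestricted gene effects, iid errors, and iid covariates. They do not cover heteroscedasticity, correlated replicate intensities, or prior information on $\alpha$.

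## APPENDIX: PROOFS

The following conditions are used only for Theorem 4.

1. The density $f$ is fixed, known, and log-concave, with $J<\infty$.
2. The pairs $U_i=(X_i,Z_i)$ are iid with a fixed known law and are independent of the errors. The variable $X$ is uniform on $[0,1]$, $Z\in\mathbb R^d$ is bounded, and $\Sigma$ is nonsingular.
3. The column space of $\mathbf B$ contains $\mathbf 1_n$, and $\limsup G/n<1$ as $n\to\infty$.
4. The parameters range over $\alpha\in\mathbb R^G$, $|\beta|\le1$, and $m=\sum_{k\ge1}\theta_k\varphi_k$ with $\sum k^4\theta_k^2\le R$. Here $R>0$ is fixed and $\varphi_k(x)=\sqrt2\cos(\pi kx)$.

We use the following published results. The letters $c$ and $C$ denote positive constants.

**(T1)** If a density on $\mathbb R^k$ is proportional to $\exp(-\Psi)$, with $\Psi\in C^2$ and $\nabla^2\Psi>0$, then $\operatorname{var}u\le\mathrm E\{\nabla u^T(\nabla^2\Psi)^{-1}\nabla u\}$. On an interval, if $\Psi(x)-x^2/(2t)$ is convex, then $\operatorname{var}u\le t\,\mathrm Eu'^2$ for locally absolutely continuous $u$ (Brascamp and Lieb 1976).

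**(T2)** Marginals and convolutions of log-concave densities are log-concave (Prékopa 1973).

**(T3)** If $q_t$ is a log-concave density $q$ convolved with $\mathrm N(0,t\mathbf I)$, then the trace of its Fisher information has derivative $-\int q_t\|\nabla^2\log q_t\|_F^2$ for $t>0$ (McKean 1966; Villani 2000). As $t\downarrow0$ it increases to the value for $q$, by convexity and lower semicontinuity of Fisher information.

**(T4)** A 1-Lipschitz function $F$ of $n$ iid variables with a fixed log-concave density satisfies $\Pr(|F-\mathrm EF|>x)\le C\exp(-cx)$, with constants independent of $n$. This follows from the Poincaré inequality (Bobkov 1999), its tensorization, and Gromov and Milman (1983).

**(T5)** If $x\in\mathbb R^n$ has independent, centered, uniformly bounded coordinates and $\mathbf A$ is symmetric with bounded operator norm, then $\Pr(|x^T\mathbf Ax-\mathrm Ex^T\mathbf Ax|>y)\le2\exp(-cy^2/n)$ for $0<y\le n$ (Rudelson and Vershynin 2013). By polarization, a bound of the same form holds for bilinear forms in independent pairs.

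**(T6)** Suppose that a scalar parameter has constant Fisher information $i$, and that its prior is smooth, vanishes at the ends of its range, and has Fisher information $i_0$. Then the Bayes quadratic risk is at least $(i+i_0)^{-1}$. This is the van Trees inequality (Gill and Levit 1995).

The first lemma is in the spirit of the variational bounds of Ball, Barthe, and Naor (2003).

**Lemma A.1.** Let $\chi$ and $v$ be nonzero elements of $L^2(f)$ such that $\chi f$ is absolutely continuous and $(\chi f)'=-vf$. Then

$$\mathrm E\operatorname{var}\{\rho(\varepsilon_i)\mid\mathbf P\boldsymbol\varepsilon\}\ge\frac{h_i(\mathrm E\rho v)^2}{(1-h_i)J\,\mathrm E\chi^2+h_i\mathrm Ev^2}. \tag{A.1}$$

*Proof.* Assume that $h_i>0$, and put

$$T=h_iv(\varepsilon_i)+\chi(\varepsilon_i)\sum_{j\ne i}\Pi_{ij}\rho(\varepsilon_j).$$

The function $\chi(x_i)\prod_jf(x_j)$ and its weak gradient are integrable. Its derivative along the $i$th column of $\boldsymbol\Pi$ is $-T(x)\prod_jf(x_j)$. Since $\mathbf Px$ is constant in that direction, $\mathrm E(T\mid\mathbf P\boldsymbol\varepsilon)=0$.

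Using $\mathrm E\rho=0$ and $\sum_{j\ne i}\Pi_{ij}^2=h_i(1-h_i)$, we obtain

$$\mathrm E\{\rho(\varepsilon_i)T\}=h_i\mathrm E\rho v,\qquad \mathrm ET^2=h_i^2\mathrm Ev^2+h_i(1-h_i)J\,\mathrm E\chi^2 .$$

Now apply the Cauchy–Schwarz inequality to $\rho(\varepsilon_i)-\psi_i$ and $T$. ∎

In the next two lemmas, $f$ is log-concave. Let $e_i=\varepsilon_i+\sqrt t\,\xi_i$, where the $\xi_i$ are independent standard normal variables. Denote the density and score of $e_i$ by $f_t$ and $\rho_t$, and put $D_i=\rho_t'(e_i)$ and $K_t=\mathrm ED_i^2$. Define

$$V_t(y)=-\log\int_{\operatorname{col}(\mathbf B)}\prod_if_t(y_i+w_i)\,dw,\qquad \psi_t=\nabla V_t,\qquad \mathbf H_t=\nabla^2V_t .$$

These functions depend on $y$ only through $\mathbf Py$. On the range of $\mathbf P$, the density of $\mathbf{Pe}$ is $\exp(-V_t)$. Put $\mathcal I_t=\mathrm E|\psi_t(\mathbf e)|^2$.

**Lemma A.2.** For $t>0$ the following hold.

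(a) $0<D_i\le1/t$, $\mathrm ED_i=J_t$, and $K_t\le K(f)$.

(b) $\omega(t)=\mathrm E\operatorname{var}\{\rho(\varepsilon)\mid e\}\ge tK_t$, and $\omega(t)\to0$ as $t\downarrow0$.

(c) $0\le\mathbf H_t\le t^{-1}\mathbf I_n$ and $0\le\mathcal I-\mathcal I_t\le n\omega(t)$.

*Proof.* We have $\rho_t(e)=\mathrm E\{\rho(\varepsilon)\mid e\}=\{e-\mathrm E(\varepsilon\mid e)\}/t$. Differentiating,

$$\rho_t'(e)=t^{-1}\operatorname{cov}\{\rho(\varepsilon),\varepsilon\mid e\}=t^{-1}-t^{-2}\operatorname{var}(\varepsilon\mid e).$$

The covariance is positive because $\rho$ is nondecreasing and not constant. Integration by parts gives $\mathrm ED_i=J_t$. By (T1),

$$\operatorname{var}\{u(\varepsilon)\mid e\}\le t\,\mathrm E\{u'(\varepsilon)^2\mid e\}. \tag{A.2}$$

If $K(f)<\infty$, apply (A.2) with $u=\rho$ and with $u(x)=x$. The Cauchy–Schwarz inequality then gives $\rho_t'(e)^2\le\mathrm E\{\rho'(\varepsilon)^2\mid e\}$. This proves (a).

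Applying (a) to $f_s$ in place of $f$ shows that $K_t$ is nonincreasing in $t$. By (T3), $\omega(t)=\int_0^tK_s\,ds\ge tK_t$ and $\omega(t)\to0$. The variance formula in (b) holds because $\rho_t(e)$ is the conditional mean of $\rho(\varepsilon)$.

For (c), let $\mathbf D=\operatorname{diag}(D_i)$. Differentiation under the integral and (T2) give

$$0\le\mathbf H_t(\mathbf e)=\mathrm E(\mathbf D\mid\mathbf{Pe})-\operatorname{cov}\{\rho_t(\mathbf e)\mid\mathbf{Pe}\}\le\mathrm E(\mathbf D\mid\mathbf{Pe}).$$

The Frobenius norm is monotone on nonnegative definite matrices, so $\mathrm E\|\mathbf H_t\|_F^2\le nK_t$. Integrating this bound and using (T3) proves (c). ∎

The next lemma is the main step.

**Lemma A.3.** For every $\mathbf B$ and $t>0$,

$$nJ-\mathcal I\le n\omega(t)+GK_t/J_t. \tag{A.3}$$

*Proof.* Write $\mathbf e=\mathbf{Pe}+\mathbf B\eta$. Given $\mathbf{Pe}$, the negative log-density of $\eta$ has Hessian $\mathbf B^T\mathbf{DB}>0$. Let $b_i^T$ be the $i$th row of $\mathbf B$, and put

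$$\ell_i=b_i^T(\mathbf B^T\mathbf{DB})^{-1}b_i .$$

The gradient of $\rho_t(e_i)$ with respect to $\eta$ is $D_ib_i$. Hence (T1) gives

$$\mathrm E\operatorname{var}\{\rho_t(e_i)\mid\mathbf{Pe}\}\le\mathrm E(D_i^2\ell_i).$$

The expectation on the right is unconditional, so the $D_j$ in it are independent. Fix $D_j$ for $j\ne i$. Then $\ell_i$ is a nonincreasing function of $D_i$. Under the law of $D_i$ reweighted by $D_i/J_t$, the variables $D_i$ and $\ell_i$ therefore have nonpositive covariance. Both are integrable under that law, since $D_i\le1/t$ and $D_i\ell_i\le1$. Averaging over the other $D_j$ yields

$$\mathrm E(D_i^2\ell_i)\le\frac{K_t}{J_t}\,\mathrm E(D_i\ell_i).$$

Now $\sum_iD_i\ell_i=\operatorname{tr}\{(\mathbf B^T\mathbf{DB})^{-1}\mathbf B^T\mathbf{DB}\}=G$. Summing over $i$ gives $nJ_t-\mathcal I_t\le GK_t/J_t$. Since $\mathcal I\ge\mathcal I_t$, (A.3) follows. ∎

### Proof of Theorem 1

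In (A.3), use $K_t\le K(f)$ and let $t\downarrow0$. This gives the upper bound in (a). With $\chi=1$ and $v=\rho$, the right side of (A.1) is $h_iJ$. Since $\sum h_i=G$, the lower bound follows.

Let $S$ be the open interval $\{f>0\}$. For $\chi_1\in C_c^1(S)$, put $v_1=\chi_1\rho-\chi_1'$. Then $(\chi_1f)'=-v_1f$, and integration by parts gives

$$\mathrm E\rho v_1=\int\chi_1f\,d\rho .$$

For (b), suppose that the price is 1 and that $0<h_i<1$ for some $i$. Then the left side of (A.1) equals $h_iJ$. Hence the right side, evaluated at $\chi=1+s\chi_1$ and $v=\rho+sv_1$, is maximal at $s=0$. Its logarithmic derivative there is

$$2(1-h_i)\Big(J^{-1}\int\chi_1f\,d\rho-\mathrm E\chi_1\Big).$$

This vanishes for all $\chi_1$, so $d\rho=J\,dx$ on $S$. Continuity of $f$ then forces $S=\mathbb R$, and $f$ is normal. Conversely, (3) equals 1 by direct calculation if $f$ is normal, or if all $h_i\in\{0,1\}$, in which case $\boldsymbol\Pi$ is diagonal.

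For (c), put $\bar h=G^{-1}\sum h_i^2$. Sum (A.1) over $i$ and apply Jensen's inequality with weights $h_i/G$ to obtain

$$p(\mathbf B,f)\ge\frac{(\int\chi_1f\,d\rho)^2}{J\{(1-\bar h)J\,\mathrm E\chi_1^2+\bar h\,\mathrm Ev_1^2\}}\longrightarrow\frac{(\int\chi_1f\,d\rho)^2}{J^2\,\mathrm E\chi_1^2}.$$

By the Riesz representation theorem, the supremum of the limit over $\chi_1$ is finite exactly when $d\rho$ has a Lebesgue density in $L^2(f)$. In either case the supremum equals $c(f)$. Together with (a), this proves (c). ∎

### Proof of Theorem 2

Take $t=\kappa/J$. If $J_t\ge J/2$, then (A.3) and Lemma A.2(b) give

$$nJ-\mathcal I\le n\omega(t)(1+J/J_t)\le3n\omega(t).$$

Otherwise $\omega(t)>J/2$, and $nJ-\mathcal I\le nJ<2n\omega(t)$. This proves the upper bound.

For the lower bound, fix any $t>0$ and define, on $S$,

$$v(x)=\mathrm E\{\rho(\varepsilon)-\rho_t(e)\mid\varepsilon=x\},\qquad \chi(x)=\frac1{f(x)}\int_x^\infty vf .$$

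Then $\mathrm Ev=0$, so $(\chi f)'=-vf$ on the whole line. Also $\mathrm E\rho v=\omega(t)$, and $\mathrm Ev^2\le\omega(t)$ by Jensen's inequality.

If $u'$ is continuous with compact support in $S$, then (A.2) gives

$$\mathrm E\chi u'=\mathrm Evu=\mathrm E\operatorname{cov}\{\rho(\varepsilon),u(\varepsilon)\mid e\}\le\{\omega(t)\,t\,\mathrm Eu'^2\}^{1/2}.$$

By duality, $\mathrm E\chi^2\le t\omega(t)$. For each $i$ with $h_i>0$, choose $t=h_i/J$. The right side of (A.1) is then at least $\omega(h_i/J)/(2-h_i)$. Summing over $i$ completes the proof. ∎

### Proof of Theorem 3

Genes are independent, so we may take $G=1$ and $n=I$. Let $f$ be the uniform mixture of $\mathrm N(\Lambda j+u_j,1)$ over $j=1,\dots,M$, where $u_j\in[0,A]$. We choose $A$ first, then $M$ and the $u_j$, and finally $\Lambda$.

For a law $\nu$ on $[0,A]^I$, let $F(\nu)$ be the trace of the Fisher information of $\mathbf P(\mathbf u+\boldsymbol\xi)$, where $\mathbf u\sim\nu$ and $\boldsymbol\xi$ is an independent standard normal vector. Then $F\le I-1$. The functional $F$ is weakly continuous by dominated convergence, because $\nu$ is supported in a fixed compact set.

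For the uniform law $\nu_0$, the value $F(\nu_0)$ is at most $I$ times the Fisher information of the density $\{\Phi(x)-\Phi(x-A)\}/A$, where $\Phi$ is the standard normal distribution function. That information is $O(1/A)$. Fix $A$ so that $F(\nu_0)<\delta/4$.

Let $j_1,\dots,j_I$ be the mixture labels of the errors, and put $d_i=j_i-j_1$. Given $\mathbf d=(d_i)$, the label $j_1$ is uniform on an interval of $M_{\mathbf d}=M-\max d_i+\min d_i$ integers. Let $\nu_{\mathbf d}$ be the resulting law of $(u_{j_1+d_i})_{i\le I}$. Since $\mathbf P\mathbf 1=0$, the terms $\Lambda j_i$ contribute only the constant shift $\Lambda\mathbf{Pd}$ to the residual vector. Convexity of Fisher information gives

$$\mathcal I\le\mathrm E_{\mathbf d}F(\nu_{\mathbf d})\quad\text{for every }\Lambda. \tag{A.4}$$

Now draw the $u_j$ independently and uniformly from $[0,A]$. If the $d_i$ are distinct, then each vector $(u_{j+d_i})_i$ has law $\nu_0$ and shares a coordinate variable with at most $I^2$ others. The integral of a bounded function against $\nu_{\mathbf d}$ is therefore unbiased for its integral against $\nu_0$, with variance $O(1/M_{\mathbf d})$.

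As $M\to\infty$, the $d_i$ are distinct with probability tending to 1, and $M_{\mathbf d}\to\infty$ in probability. Thus $\nu_{\mathbf d}\to\nu_0$ weakly in probability, and the mean of the right side of (A.4) tends to $F(\nu_0)$. Fix $M$ and $u_1,\dots,u_M$ for which that side is below $\delta/2$.

Finally, write $\varepsilon=a+\xi$, where $a$ is the random center, and let $\hat a$ be the center nearest to $\varepsilon$. Then

$$\rho'(\varepsilon)=1-\operatorname{var}(a\mid\varepsilon),\qquad |a-\hat a|\le2|\xi|\,1\{2|\xi|\ge\Lambda-A\}.$$

Hence $\mathrm E(\rho'-1)^2\le\mathrm E(a-\hat a)^4\to0$ as $\Lambda\to\infty$. It follows that $J=\mathrm E\rho'\to1$ and $c(f)\to1$. For large $\Lambda$ we have $c(f)\le1+\delta$ and $p=I-\mathcal I/J\ge I-\delta$. ∎

### Proof of Theorem 4

By Condition 3 we may assume that $\mathrm EZ=0$. Put $g(U)=Z^T\beta+m(X)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $U$. Define

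$$w=\Sigma^{-1}\{Z-\mathrm E(Z\mid X)\},\qquad \mu_k=\mathrm E\{Z\varphi_k(X)\},\qquad \varphi_k^*=\varphi_k-\mu_k^Tw .$$

The functions $w_j$ and $\varphi_k^*$ are centered and uniformly bounded, and $\sum|\mu_k|^2<\infty$. Moreover,

$$\beta_j=\langle w_j,g\rangle,\quad \theta_k=\langle\varphi_k^*,g\rangle,\quad \mathrm Eww^T=\Sigma^{-1},\quad \|\varphi_k^*\|^2=1+\mu_k^T\Sigma^{-1}\mu_k. \tag{A.5}$$

For a function $\zeta$ of $U$, write $\boldsymbol\zeta=(\zeta(U_i))_{i\le n}$.

**Lower bounds.** We may restrict the estimators to the convex parameter sets in Condition 4. Give $\mathbf B\alpha$ the prior $\mathrm N(0,\lambda\boldsymbol\Pi)$. For fixed $n$, $\beta$, and $m$, replacing $\boldsymbol\Pi\mathbf Y$ by an independent $\mathrm N(0,\lambda\boldsymbol\Pi)$ vector changes the law of the data by $o(1)$ in total variation as $\lambda\to\infty$. By dominated convergence, it suffices to bound Bayes risks based on the covariates and $\mathbf{PY}$. In that experiment, the Fisher information along $g+s\zeta$ is $\mathrm E(\boldsymbol\zeta^T\psi)^2=\mathcal I\|\zeta\|^2$ for centered $\zeta$.

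For $\beta$, put $b=\Sigma^{-1}a$ and consider the path

$$\beta=sb,\qquad m=-s\sum_{k\le l}(b^T\mu_k)\varphi_k .$$

For fixed $l$, it is admissible on a fixed interval around $s=0$. Its direction $\zeta_l$ satisfies $\|\zeta_l\|^2\to a^T\Sigma^{-1}a$ as $l\to\infty$. By (T6), the risk is at least $(a^T\Sigma^{-1}a)^2/\{\mathcal I\|\zeta_l\|^2+O(1)\}$. Let $n\to\infty$ and then $l\to\infty$.

For $m$, we follow the van Trees argument of Belitser and Levit (1995). Put

$$k_*=(15R\,\mathcal I/2)^{1/5},\qquad \tau_k^2=(k_*^2/k^2-1)_+/\mathcal I .$$

Take $\beta=0$ and independent $\theta_k\sim\mathrm N(0,(1-\delta)\tau_k^2)$. Applying (T6) to each coordinate, given the others, bounds the Bayes risk below by

$$(1-\delta)\,\mathcal I^{-1}\sum_{k<k_*}(1-k^2/k_*^2)\sim(1-\delta)\frac{2k_*}{3\mathcal I}.$$

We have $\sum k^4\tau_k^2\to R$ and $\max k^4\tau_k^2=O(1/k_*)$. By Bernstein's inequality, the prior leaves the ellipsoid with probability at most $\exp(-ck_*)$. The loss has bounded second moment, so this event contributes negligibly. Let $\delta\downarrow0$, and note that $2k_*/(3\mathcal I)$ is the stated constant. Neither lower bound has used log-concavity.

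**Upper bounds.** Fix $t>0$. Constants may now depend on $t$. We have $\mathrm E\{\psi_t(\mathbf e)^T\mathbf{Pe}\}=n-G$ and $\mathrm E|\mathbf{Pe}|^2=(n-G)\operatorname{var}e$. The Cauchy–Schwarz inequality gives

$$\frac{n-G}{\operatorname{var}\varepsilon+t}\le\mathcal I_t\le\mathcal I\le nJ. \tag{A.6}$$

*Step 1: the observed information.* We show that

$$\Pr\{|\operatorname{tr}\mathbf H_t(\mathbf e)-\mathcal I_t|>2n^{3/4}\}\le C\exp(-cn^{1/4}). \tag{A.7}$$

The function $|\psi_t|$ is $t^{-1}$-Lipschitz. By (T4) its variance is bounded, so its mean is $\sqrt{\mathcal I_t}+O(1)$. A second use of (T4) shows that $\big||\psi_t(\mathbf e)|^2-\mathcal I_t\big|\le n^{3/4}$ outside an event of probability $C\exp(-cn^{1/4})$.

For $|\lambda|\le t/2$, the map $y\mapsto y+\lambda\psi_t(y)$ is a diffeomorphism of the range of $\mathbf P$. A change of variables gives

$$\mathrm E\big[\det(\mathbf I_n+\lambda\mathbf H_t)\exp\{V_t(\mathbf e)-V_t(\mathbf e+\lambda\psi_t)\}\big]=1 .$$

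Using Lemma A.2(c) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\mathrm E\exp\Big\{\lambda(\operatorname{tr}\mathbf H_t-|\psi_t|^2)-\lambda^2\Big(\frac n{t^2}+\frac{|\psi_t|^2}{2t}\Big)\Big\}\le1 .$$

Take $\lambda=\pm n^{-1/2}$. The term in $\lambda^2$ is bounded when $|\psi_t|^2\le\mathcal I_t+n^{3/4}$, and Markov's inequality proves (A.7).

*Step 2: a preliminary estimator.* Let $k_n=\lceil n^{1/5}\rceil$. Estimate $\beta_1,\dots,\beta_d$ and $\theta_1,\dots,\theta_{k_n}$ by $\boldsymbol\zeta^T\mathbf{PY}/(n-G)$, with $\zeta=w_j$ or $\varphi_k^*$. Following Le Cam's discretization device, round the results to multiples of $1/n$. Let $\tilde g$ be the resulting estimate of $g$.

By (T4), (T5), and (A.5), all these coefficients are in error by at most $n^{-1/2}\log^2n$, except on an event whose probability decays faster than every power of $n$. Outside that event, $g-\tilde g$ belongs to a nonrandom set $\mathcal D$ of at most $n^{k_n+d}$ centered functions. Since $\sum_{k>k_n}\theta_k^2\le Rk_n^{-4}$ and $\sum_{k>k_n}|\theta_k|\le Ck_n^{-3/2}$, every $\Delta\in\mathcal D$ satisfies

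$$\|\Delta\|^2\le n^{-4/5+o(1)},\qquad \|\Delta\|_\infty\le n^{-3/10+o(1)}. \tag{A.8}$$

*Step 3: one scoring step.* For centered $\zeta$ bounded by a fixed constant, define

$$\hat g_\zeta=\langle\zeta,\tilde g\rangle+\mathcal I_t^{-1}\boldsymbol\zeta^T\psi_t(\mathbf Y+\sqrt t\,\boldsymbol\xi-\tilde{\mathbf g}).$$

The statistician generates $\boldsymbol\xi$, and averaging over it can only reduce quadratic risk. We claim that, uniformly in $\zeta$ and the parameters,

$$\hat g_\zeta-\langle\zeta,g\rangle=\mathcal I_t^{-1}\boldsymbol\zeta^T\psi_t(\mathbf e)+r_\zeta,\qquad \mathrm Er_\zeta^2=o(1/n). \tag{A.9}$$

Indeed, with $\Delta=g-\tilde g$, the remainder is $r_\zeta=\mathcal I_t^{-1}\int_0^1Q_\Delta(s)\,ds$, where

$$Q_\Delta(s)=\boldsymbol\zeta^T\mathbf H_t(\mathbf e+s\boldsymbol\Delta)\boldsymbol\Delta-\mathcal I_t\langle\zeta,\Delta\rangle .$$

Fix a nonrandom $\Delta\in\mathcal D$. The matrix $\mathbf H_t(\mathbf e)$ is independent of the covariates. Applying (T5) given $\mathbf e$, and then (A.7), we obtain

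$$\Pr\{|Q_\Delta(0)|>Cn^{3/4}\|\Delta\|_\infty\}\le C\exp(-cn^{1/4}).$$

Passing from $0$ to $s\in[0,1]$ shifts the normal vector $\boldsymbol\xi$ by $s\boldsymbol\Delta/\sqrt t$. By (A.8), for large $n$ the likelihood ratio of this shift has second moment

$$\mathrm E\exp(s^2|\boldsymbol\Delta|^2/t)\le(1+2\|\Delta\|^2/t)^n\le\exp(n^{1/5+o(1)}).$$

The Cauchy–Schwarz inequality therefore gives the same tail bound for $Q_\Delta(s)$, with a smaller $c$. Also $|Q_\Delta(s)|\le Cn$ always. Consequently,

$$\mathrm E\max_{\Delta\in\mathcal D}\int_0^1Q_\Delta(s)^2\,ds\le n^{9/10+o(1)}+Cn^{k_n+d+2}\exp(-cn^{1/4})=o(n).$$

By (A.6), this bounds $r_\zeta$ as required outside the exceptional event of Step 2. On that event, $|r_\zeta|\le C\|g-\tilde g\|_\infty$. The fourth moment of this bound grows at most polynomially in $n$, so the event contributes $o(1/n)$. This proves (A.9).

*Step 4: the risks.* The leading term in (A.9) has mean 0 and variance $\|\zeta\|^2/\mathcal I_t$. By (A.5), the estimator $\hat\beta_j=\hat g_{w_j}$ has risk $\{1+o(1)\}a^T\Sigma^{-1}a/\mathcal I_t$.

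For $m$, define $k_*$ with $\mathcal I_t$ in place of $\mathcal I$, and put

$$\hat m=\sum_{k<k_*}(1-k^2/k_*^2)\,\hat g_{\varphi_k^*}\,\varphi_k .$$

Without the remainders, its squared bias is at most $R/k_*^4=2k_*/(15\mathcal I_t)$ and its integrated variance is asymptotic to $8k_*/(15\mathcal I_t)$. The remainders have total mean square $o(k_*/n)$. Hence the maximal risk is at most $\{1+o(1)\}\,2k_*/(3\mathcal I_t)$.

Finally, Lemma A.2(c), (A.6), and Condition 3 give $\mathcal I_t/\mathcal I\ge1-C\omega(t)$ for $t\le1$, with $C$ independent of $n$ and $t$. Letting $n\to\infty$ and then $t\downarrow0$ completes the proof. ∎
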